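# Can unambiguous automata be inferred from word frequencies?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Unambiguous finite automata (UFA) can be exponentially smaller than deterministic ones, and their state-merging search space is a lattice. We show that the frequencies of positive examples are enough to find one's way in this lattice. The target is an $n$-state UFA with generic weights. It satisfies a condition on periodic words, called tameness, which holds for all deterministic automata and for all UFAs whose words have a common length. From any sample containing polynomially many characteristic words with approximate weights, a polynomial algorithm without backtracking returns an equivalent UFA with at most $n$ states. This UFA is a canonical form. After a small random perturbation of the weights, inverse-polynomial relative precision suffices. For words of a common length, next-letter probabilities alone allow exact inference, and for almost all weights no weighted automaton of any kind is smaller than the result.

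**Key-words:** Grammatical inference, unambiguous finite automata (UFA), probabilistic automata, state-merging inference, canonical form, smoothed analysis

**Contents**

1. Definitions & Notations
2. Structure of an unambiguous automaton
3. Search guided by frequencies
4. From hinges to small automata
5. Identification results

Appendices A, B and C contain the proofs for section 4.

## Introduction

Coste and Fredouille [CF03] proposed UFAs as a class in which state-merging could infer nondeterministic representations. They proved that the UFAs derived from a sample form a lattice, which leaves the problem of locating a small target in it. The language is a poor guide: minimizing a UFA is NP-complete even when a deterministic automaton (DFA) for the language is given [JR93]. However, the samples of [CF03] also contain repetitions. We show that this information changes the problem.

Our main result (theorem 5) is that tame UFAs with generic weights are identifiable from polynomial time and data, in the sense of [Hig97] adapted to positive examples given with their weights. The result has no more states than the target. If all accepted words have the same length, tameness is automatic. In that case the size of the result is generically the Hankel rank (theorem 4), so that unambiguity costs no state at all. For unit weights this cost can be superpolynomial, since complementation adds at most one to the rank but can increase UFA size superpolynomially [GKY22].

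Earlier methods either restrict the target differently or return another kind of machine.

- Alergia [CO94] infers deterministic probabilistic automata, and [ELDD02] infers residual ones, whose states correspond to prefixes. General probabilistic automata are identifiable in the limit [DE04], without a polynomial guarantee.
- Multiplicity automata can be learned from queries [BV96, BBB+00] or samples [DEH06], and low-rank distributions from conditional queries [MKKZ23, LM24]. These methods return linear representations or sampling procedures, not an automaton accepting the support. Whether a linear representation has an unambiguous equivalent is decidable in polynomial space [GLSW26].
- Parameters of hidden Markov models can be recovered under rank, conditioning or smoothness assumptions on their matrices [MR05, SKLV17, BCPV19]. Here the transition graph is chosen by an adversary, and only the weights of existing transitions are generic.

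Several tools are borrowed. Describing paths by their deviations from optimal ones follows Eppstein [Epp98], and treating paths as elements of a free group follows Stallings [Sta83]. Our use of difference constraints and cuts is close to circuit retiming [LS91]. The link between disjoint paths and generic rank goes back to [Mas72, Lin73]. Generic lengths are used to reconstruct graphs, from other data, in [CGT20].

We do not settle the case of every cyclic UFA. Without tameness, our algorithm needs one bit of advice for each tie described in section 3.3.

## 1 Definitions & Notations

We use the vocabulary of [CF03]. Automata are trimmed and accept non empty languages. A *way* is a sequence of consecutive transitions, and an *acceptance* is a way from an initial to a final state. A UFA has at most one acceptance per word, so each of its ways is determined by its endpoints and its label. The prefix and suffix languages of a state $q$ are $Pref(q)$ and $Suff(q)$. The maximal canonical automaton $MCA(S)$ has one branch for each word of $S$.

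**Definition 1 (Weighted UFA)** *A* weighted UFA *has positive weights on its initial states, transitions and final states. Its* series *$f$ maps an accepted word to the product of the weights of its acceptance, and every other word to $0$. It is* probabilistic *if the initial weights sum to $1$ and, at each state, the outgoing and final weights sum to $1$.*

The *Hankel rank* of $f$ is the rank of the matrix $(f(uv))_{u,v}$. Every weighted automaton computing $f$, even an ambiguous one with negative weights, has at least that many states.

Words are ordered by length, then lexicographically. Thus $u<u'$ implies $xuy<xu'y$. We denote by $u_q$ and $v_q$ the least words of $Pref(q)$ and $Suff(q)$.

**Definition 2 (Tame, layered)** *A UFA is* tame *if, for every state $q$, every non empty word $z$ and all $s,t\geq 1$,*
$$u_qz^s\in Pref(q)\ \text{ and }\ z^tv_q\in Suff(q)\quad\Longrightarrow\quad q\in\delta(q,z^s).$$
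*It is* layered *if all accepted words have the same length.*

**Property 1** *DFAs, layered UFAs and the usual $(k+2)$-state UFA for $\Sigma^*a\Sigma^k$ are tame.*

**Proof:** In a DFA, if $u_q$ and $u_qz^s$ both lead to $q$, then $z^s$ loops at $q$. In a layered UFA, all words of $Pref(q)$ have the same length. In the last automaton, every word loops at the initial state, and the suffixes of any other state have a single length. □

Restricting any $n$-state UFA to words of length $\ell$ gives a layered UFA with at most $n(\ell+1)$ states.

In the proofs, each word $w$ is written $\vdash w\dashv$, with two new letters. We add a sole initial state $\iota$ and a sole final state $\tau$. Transitions by $\vdash$ and $\dashv$ carry the former initial and final weights. The target then has $n+2$ states, no transition enters $\iota$, and none leaves $\tau$.

Words are viewed in the free group on the letters, and ways in the free group on the transitions. We use two classical facts. Commuting elements of a free group are powers of a common element. A system of integer *difference constraints*, that is, inequalities $x-y\le c$ and bounds on single variables, can be solved in polynomial time by the Bellman–Ford algorithm.

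## 2 Structure of an unambiguous automaton

We show that a UFA is described by polynomially many words and by a ternary relation on them. Neither tameness nor genericity is used in this section.

### 2.1 Ears and hinges

**Definition 3 (Ear system)** *An* ear system *of an automaton is a partition of its transitions into ways $E_1,\dots,E_d$ such that:*

1. *$E_1$ goes from $\iota$ to $\tau$ without repeating a state;*
2. *for $k\ge2$, $E_k$ is a non empty way from a state $p_k$ to a state $q_k$, both on earlier ears, and its inner states are distinct and belong to no earlier ear.*

*The* index *of a state or transition is the number of the first ear containing it.*

Let $V_r$ be the way from a state $r$ to $\tau$ that always takes the outgoing transition of least index. Symmetrically, $U_r$ is the way from $\iota$ to $r$ obtained by following incoming transitions of least index backwards. Put $\rho_1=E_1$ and $\rho_k=U_{p_k}E_kV_{q_k}$. If $r$ has index $i$, then $U_rV_r=\rho_i$. The label $w_k$ of $\rho_k$ is the $k$-th *basis word*.

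**Definition 4 (Hinge, chain)** *A triple $(j,i,k)$ with $j,k\geq2$ is a* hinge *if some state of index $i$ lies on both $V_{q_j}$ and $U_{p_k}$. A* chain *is a sequence $(j_0,i_1,j_1,\dots,i_m,j_m)$, with $m\geq0$, in which every $(j_{s-1},i_s,j_s)$ is a hinge.*

In a hinge, $i<j$ and $i<k$. Intuitively, one can descend from ear $j$ to ear $i$ and then climb to ear $k$.

**Theorem 1** *The map*
$$(j_0,i_1,j_1,\dots,i_m,j_m)\longmapsto \rho_{j_0}\rho_{i_1}^{-1}\rho_{j_1}\cdots\rho_{i_m}^{-1}\rho_{j_m}$$
*is a bijection from chains to acceptances.*

**Proof:** The chain $(1)$ gives $E_1$. For any other chain, let $r_s$ witness its $s$-th hinge, and write $V_{q_{j_{s-1}}}=\alpha_sV_{r_s}$ and $U_{p_{j_s}}=U_{r_s}\beta_s$. Since $\rho_{i_s}=U_{r_s}V_{r_s}$, the product reduces to the acceptance
$$U_{p_{j_0}}E_{j_0}\,\alpha_1\beta_1\,E_{j_1}\cdots\alpha_m\beta_m\,E_{j_m}V_{q_{j_m}}.\tag{1}$$
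List the indices of its states and transitions, alternately. They do not decrease along a way $U_r$ and do not increase along a way $V_r$. The locally maximal plateaus of the list are therefore $E_{j_0},\dots,E_{j_m}$, and the minima between them are $i_1,\dots,i_m$. The chain can be read from the acceptance, so the map is injective.

Conversely, form this list for any acceptance. It begins and ends with $1$, and if it is constant the acceptance is $E_1$. The list can increase only from some $p_k$ to the first transition of $E_k$. It can decrease only from the last transition of some $E_k$ to $q_k$. Each locally maximal plateau is thus a whole ear.

Between consecutive such ears $E_j$ and $E_k$, choose a state $r$ of minimal index. The list does not increase from $q_j$ to $r$, so this part is a prefix of $V_{q_j}$. It does not decrease from $r$ to $p_k$, so this part is a suffix of $U_{p_k}$. Likewise, the acceptance follows a way $U$ before the first plateau and a way $V$ after the last. It has the form (1). □

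Consequently, the word and the weight of a chain are
$$w_{j_0}w_{i_1}^{-1}w_{j_1}\cdots w_{i_m}^{-1}w_{j_m}\qquad\text{and}\qquad \frac{f(w_{j_0})\cdots f(w_{j_m})}{f(w_{i_1})\cdots f(w_{i_m})}.\tag{2}$$
In a UFA, distinct chains have distinct words.

### 2.2 Characteristic sample

**Property 2** *A UFA has an ear system in which $w_1<\dots<w_d$ and, for every state $r$, the ways $U_r$ and $V_r$ are labelled $u_r$ and $v_r$.*

**Proof:** Let $w_k$ be the least word whose acceptance uses a transition not used by $w_1,\dots,w_{k-1}$. Call a state or transition *new* if these earlier words do not use it.

Consider an occurrence of a new state $r$ in this acceptance, splitting $w_k$ into $uv$. We have $u_r\le u$ and $v_r\le v$. We also have $w_k\le u_rv_r$, because the acceptance of $u_rv_r$ visits $r$. Hence $u=u_r$ and $v=v_r$, and $r$ occurs only once. In the same way, a new transition $(p,a,q)$ splits $w_k$ into $u_p\,a\,v_q$.

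This settles $k=1$. For $k\geq2$, let $E_k$ start with the first new transition and stop at the next old state. Its first and last transitions are new, so the parts before and after it are labelled $u_{p_k}$ and $v_{q_k}$. By induction they are $U_{p_k}$ and $V_{q_k}$. Its inner states have the required labels by the previous paragraph. The process ends when all transitions are covered. □

From now on, the target $A$ carries this ear system. We have $d\le|\Sigma|n^2+2n$. Each basis word has the form $u_pav_q$, and hence length at most $2n+1$.

**Definition 5 (Characteristic sample)** *The set $\chi(A)$ consists of the basis words and of the* hinge words *$w_jw_i^{-1}w_k$, for all hinges $(j,i,k)$.*

It has at most $d+d^3$ words, each of length at most $4n$ without the markers.

For example, the three-state UFA for $\{a,b\}^*a\{a,b\}$ has basis words $aa$, $ab$, $aaa$, $baa$. Its hinges are the triples $(j,1,k)$ with $j\in\{3,4\}$ and $k\in\{2,3,4\}$.

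**Property 3** *A hinge word is greater than its three basis words. The word of a chain with at least two hinges is greater than the word of each of these hinges.*

**Proof:** Take a proper sub-chain, beginning with $j$ and ending with $k$. Its acceptance is obtained from (1) by replacing everything before $E_j$ by $U_{p_j}$ and everything after $E_k$ by $V_{q_k}$. By property 2 the word does not increase, and by unambiguity it changes. Finally, $i<j$ gives $w_i<w_j$. □

## 3 Search guided by frequencies

A word can equal $w_jw_i^{-1}w_k$ for many triples that are not hinges. Weights allow us to reject these coincidences.

### 3.1 Separation hypothesis

**Definition 6 (Separation)** *For $\gamma>0$, the weighted UFA $A$ is $\gamma$-separated if, for any two distinct multi-sets $I,J$ of three indices,*
$$\Big|\sum_{k\in I}\ln f(w_k)-\sum_{k\in J}\ln f(w_k)\Big|\ge\gamma .$$
*It is* separated *if this holds for some $\gamma>0$.*

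**Property 4** *Fix any UFA.*

1. *Start from arbitrary weights and multiply each by $e^{-\xi}$, with independent $\xi$ uniform in $[0,\sigma]$. The result is $\gamma$-separated with probability at least $1-2d^6\gamma/\sigma$.*
2. *Almost all probabilistic weightings are separated.*

**Proof:** The difference in definition 6 equals $\sum_e c_e\ln x_e$, where $x_e$ is the weight of transition $e$ and $c_e$ is an integer. Let $k$ be the largest index with different multiplicities in $I$ and $J$. The transitions of $E_k$ occur once in $\rho_k$ and in no earlier $\rho_i$, so their coefficients are nonzero.

For point 1, fix all perturbations except that of one such transition. The difference falls in $(-\gamma,\gamma)$ with probability at most $2\gamma/\sigma$. There are at most $d^6$ pairs $I,J$.

For point 2, notice that $c$ is a nonzero circulation. The transitions that are alone in leaving their source form a forest, since a cycle of them would have no exit. A forest supports no nonzero circulation, so $c_e\ne0$ for some transition leaving a branching state. Then $\sum c_e\ln x_e$ is analytic and unbounded on the product of the open probability simplices. Its zero set has measure zero. □

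Multiplying $f$ by a constant does not affect separation. A perturbed distribution may therefore be renormalized.

### 3.2 Automaton of a set of hinges

**Property 5** *Let $W$ be an initial segment of the basis words of $A$, given with their weights, and let $H$ be any set of hinges of $A$ on these words. We can construct in polynomial time a weighted UFA $M(W,H)$ whose acceptances correspond to the chains over $(W,H)$, with words and weights (2).*

**Proof:** We look for an integer $x_k\in[1,|w_k|]$ for each word and, for each hinge $(j,i,k)$, a factorization $w_i=uv$ such that
$$u\text{ is a prefix of }w_k,\qquad v\text{ is a suffix of }w_j,\qquad |u|<x_k,\qquad x_j\le|w_j|-|v|.$$
These are difference constraints on the $x_k$ and the lengths $|u|$. They have a solution: take for $x_k$ the position of a letter read in $E_k$, and cut $w_i$ at a state witnessing the hinge.

Given any solution, start from $MCA(W)$, with initial weight $f(w_k)$ on branch $k$ and all other weights $1$. For each hinge, add a transition from position $|w_j|-|v|$ of branch $j$ to position $|u|+1$ of branch $k$. It reads letter $|u|+1$ of $w_k$ and has weight $f(w_k)/f(w_i)$.

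Every acceptance determines a chain. Branch $k$ is entered at a position at most $x_k$ and left at a position at least $x_k$, so every chain determines exactly one acceptance. Its word and weight are given by (2). □

Adding a hinge amounts to merging the branch of its word with a prefix of branch $j$ and a suffix of branch $k$. Thus $M(W,H)$ belongs to the lattice of [CF03] for the sample of basis and hinge words used so far.

### 3.3 Commuting hinges

Weights cannot distinguish $(j,i,k)$ from $(k,i,j)$. Words distinguish them except in the following case.

**Definition 7 (Commuting hinge)** *A hinge $(j,i,k)$ is* commuting *if $j\ne k$ and $w_jw_i^{-1}w_k=w_kw_i^{-1}w_j$.*

**Property 6** *Let $(j,i,k)$ be a commuting hinge of a tame UFA. Then $(j,i,j)$ is a hinge and $(k,i,k)$ is not. If $j<k$, the word of $(j,i,j)$ is shorter than that of $(j,i,k)$.*

**Proof:** Let $r$ witness the hinge, and put $u=u_r$, $v=v_r$. Then $w_i=uv$, $w_j=u'v$ and $w_k=uv'$, where $u<u'\in Pref(r)$ and $v<v'\in Suff(r)$. The hypothesis says that $g=u^{-1}u'$ and $h=v'v^{-1}$ commute. Hence $g=z^s$ and $h=z^t$ in the free group, with $s,t\neq0$.

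We first show that $z$ can be taken to be a word. In reduced form,
$$g=x^{-1}x',\qquad h=y'y^{-1},$$
for words with $|x'|\geq|x|$, $|y'|\geq|y|$ and $x',y'$ non empty. Positive powers of a nontrivial element share their first symbol and their last symbol.

If the exponent sum of $z$ were zero, $x$ would be non empty. Both $g$ and $g^{-1}$ would then begin with an inverse letter, whereas $h$ begins with a letter, which is impossible. We may thus assume that this sum is positive, and then $s,t>0$. Comparing first and last symbols of $g$ and $h$ gives $x=y=\epsilon$. So $z^s$, and therefore $z$, is a word. We have $u'=uz^s$ and $v'=z^tv$, with $s\neq t$.

By tameness, $z^s$ loops at $r$. The acceptance $\rho_j$ of $uz^sv$ therefore begins with $U_r$. This way contains no transition of $E_j$, so $r$ lies on $U_{p_j}$. It also lies on $V_{q_j}$, and $(j,i,j)$ is a hinge.

If $(k,i,k)$ were a hinge, the chain $(j,i,j,\dots,j)$ with $t$ copies of $j$ and the chain $(k,i,k,\dots,k)$ with $s$ copies of $k$ would both spell $uz^{st}v$. This contradicts unambiguity.

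Finally, $j<k$ implies $s<t$, so $uz^{2s}v$ is shorter than $uz^{s+t}v$. □

### 3.4 Visiting the search space

The learner receives a sample $S$, positive estimates $\tilde f$ of the weights of its words, and a threshold $\theta\geq0$. A triple $(j,i,k)$ of current indices, with $i<j$ and $i<k$, *explains* a word $w$ if
$$w=w_jw_i^{-1}w_k\qquad\text{and}\qquad\Big|\ln\frac{\tilde f(w)\tilde f(w_i)}{\tilde f(w_j)\tilde f(w_k)}\Big|\le\theta .$$

**Algorithm 1** Inference of basis words and hinges

```
1: W ← empty list;  H ← ∅
2: for all distinct words w of S, in increasing order, do
3:    if M(W,H) does not accept w then
4:       if no triple explains w then append w to W
5:       else
6:          (j,i,k) ← the lexicographically first triple explaining w
7:          if (k,i,j) explains w and (j,i,j) ∉ H then exchange j and k
8:          add (j,i,k) to H
9: return (W,H)
```

**Theorem 2** *Let $A$ be tame and $\gamma$-separated, and let $\chi(A)\subseteq S\subseteq L(A)$. Suppose that $|\ln\tilde f-\ln f|\le\eta$ on $\chi(A)$, where $4\eta\le\theta<\gamma-4\eta$. Then algorithm 1 returns the basis words and the hinges of $A$.*

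**Proof:** We show by induction that, when $w$ is read, $W$ contains exactly the basis words smaller than $w$, and $H$ exactly the hinges whose words are smaller than $w$. There are three cases, according to the chain of $w$.

*The chain has at least two hinges.* By property 3 they belong to $H$. The word is accepted and nothing changes.

*The word is a basis word.* It is not accepted, since its chain is unique. Its index is not yet in $W$, so separation makes every weight test return at least $\gamma-4\eta>\theta$. (To apply definition 6, add a common index to both sides.) The word is appended to $W$.

*The chain is one hinge $(j,i,k)$.* Again $w$ is not accepted. By property 3 this triple is available, and by (2) it explains $w$. If $(j',i',k')$ also explains $w$, separation gives the equality of multi-sets $\{j,k,i'\}=\{j',k',i\}$. As $i\notin\{j,k\}$, we obtain $i'=i$ and $\{j',k'\}=\{j,k\}$.

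It remains to check line 7 when the hinge is commuting. If $j<k$, line 6 selects $(j,i,k)$, and $(j,i,j)\in H$ by property 6. If $k<j$, it selects $(k,i,j)$, and $(k,i,k)\notin H$ causes the exchange. In both cases the true hinge is added. □

The weights of words outside $\chi(A)$ are never consulted, so other rare words cannot mislead the algorithm. Tameness is used only to justify line 7.

## 4 From hinges to small automata

The automaton $M(W,H)$ has polynomial size but may be larger than the target. We reduce it in two steps, both valid for every UFA $A$.

**Property 7** *From the basis words and all the hinges of $A$, we can construct in polynomial time a UFA $B$ with an ear system having the same basis words and hinges. Given the values $f(w_k)$, we can weight $B$ so that it computes $f$.*

**Hint of the proof:** The hinges determine the ears to which each ear may be attached, and difference constraints give the positions. The complete proof is in appendix A.

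**Theorem 3** *From $B$, we can compute in polynomial time a weighted UFA $C$ with the same series and at most $n$ states. Its states and transitions do not depend on the weights.*

**Hint of the proof:** A state can be delayed by letters already read, or advanced by letters still to be read. These shifted states form a network. A minimum cut of the network provides the states of $C$, and the unknown states of $A$ bound the size of this cut. The complete proof is in appendix B.

**Theorem 4** *Let $A$ be layered. For almost all weightings of $A$, and for almost all probabilistic weightings, the number of states of $C$ is the Hankel rank of $f$.*

**Hint of the proof:** Disjoint paths in the network give a nonzero minor of the Hankel matrix. The complete proof is in appendix C.

## 5 Identification results

The learner runs algorithm 1 and then constructs $B$ and $C$. On an arbitrary sample, a system of constraints may have no solution, or $B$ may fail to be a UFA accepting the sample. These conditions can be tested in polynomial time, and the learner then returns the $MCA$ of the distinct sample words.

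**Theorem 5** *This learner runs in polynomial time. Let $A$ be a tame, $\gamma$-separated weighted UFA with $n$ states, and let $\chi(A)\subseteq S\subseteq L(A)$.*

1. *Given the exact weights and $\theta=0$, it returns a weighted UFA with at most $n$ states computing $f$.*
2. *Given the weights on $\chi(A)$ within a factor $e^{\pm\gamma/10}$ and $\theta=\gamma/2$, it returns the same states and transitions. In particular, it identifies $L(A)$ exactly.*
3. *Two tame separated UFAs with the same series give the same result in point 1.*

**Proof:** All the constructions are polynomial. Points 1 and 2 follow from theorem 2, property 7 and theorem 3. The constructions are deterministic, so the result does not depend on $S$. For point 3, use a sample containing both characteristic samples. □

By property 4, a perturbation of size $\sigma$ allows $\gamma=\sigma\delta/(2d^6)$ with probability at least $1-\delta$. We now consider three sources of data.

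**Corollary 1 (Random samples)** *Let $A$ be a tame probabilistic UFA. For almost all transition probabilities, the learner identifies a UFA for $L(A)$ with at most $n$ states, in the limit with probability one, from independent positive examples. The weights converge to weights computing $f$.*

**Proof:** By property 4, we may assume that $A$ is $\gamma$-separated for some $\gamma$. With $N$ examples, use empirical frequencies and $\theta=N^{-1/4}$. By Hoeffding's inequality and the Borel–Cantelli lemma, the error on the finite set $\chi(A)$ is almost surely $\eta=O(\sqrt{\ln N/N})$. The hypotheses of theorem 2 eventually hold. The output weights are fixed products and quotients of the values $\tilde f(w_k)$. □

If $\gamma\le1$ is known and $p$ is the least probability of a word of $\chi(A)$, Chernoff's bound shows that $O\big(\ln(2|\chi(A)|/\delta)/(p\gamma^2)\big)$ examples suffice with probability $1-\delta$. The number $p$ can be exponentially small. The next two corollaries do not depend on it, except through the cost of arithmetic.

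**Corollary 2 (Linear representations)** *Suppose that $f$ is the series of a tame separated UFA with $n$ states. From any multiplicity automaton over $\mathbb Q$ computing $f$, we can construct a weighted UFA for $f$ with at most $n$ states, in time polynomial in $n$ and the input size.*

**Proof:** Suppose that algorithm 1 has read an initial segment of $\chi(A)$. By the proof of theorem 2, the least word on which $M(W,H)$ and $f$ differ is the next word of $\chi(A)$. There is no such word once $\chi(A)$ is exhausted. The least word distinguishing two multiplicity automata is computable in polynomial time [Tze92], so we can generate $\chi(A)$ as we go. □

This turns the output of the query algorithms of [BV96, BBB+00] into a UFA no larger than the target.

**Corollary 3 (Next-letter probabilities)** *Let $A$ be any layered probabilistic UFA. Suppose that an oracle gives the exact distribution of the next letter after any prefix of positive probability. For almost all transition probabilities, polynomially many queries and arithmetic operations produce a weighted UFA computing $f$, of minimum size among all weighted automata.*

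**Proof:** Products of the answers give the total probability of the words beginning with a given prefix. The corresponding total for the acyclic automaton $M(W,H)$ is computed by dynamic programming. Since $M(W,H)$ computes a restriction of $f$, the totals differ exactly when a missing word has this prefix.

Starting from the empty prefix, repeatedly append the least letter for which they differ. All accepted words have the same length, so this finds the least missing word and its probability. Proceed as in corollary 2, and apply properties 1 and 4 and theorem 4. □

## Conclusion

With generic weights, tame UFAs have the main advantages of DFAs for inference. They have a polynomial characteristic sample, a canonical form, and a greedy merging algorithm whose final result is no larger than the target. For a fixed word length this holds for all UFAs, and the result is generically as small as a linear representation.

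The remaining question concerns commuting hinges. The natural automata for $b\{\epsilon,a\}\{\epsilon,aa\}c$ and $b\{\epsilon,aa\}\{\epsilon,a\}c$ compute the same family of series with opposite hinges, so the orientation is not always determined by the data. For every separated UFA, points 1 and 2 of theorem 5 hold if line 7 is replaced by one bit of advice per commuting hinge. We do not know how to choose suitable orientations in polynomial time in general.

## A Property 7: rebuilding an ear system

For $k\geq2$, let $left(k)$ be the largest $i$ occurring in a hinge $(j,i,k)$. Let $right(j)$ be the largest $i$ occurring in a hinge $(j,i,k)$. These are undefined when no such hinge exists.

**Lemma 1** *Some automaton has an ear system with the basis words and hinges of $A$ in which:*

- *$p_k$ is an inner state of $E_{left(k)}$, or is $\iota$ if $left(k)$ is undefined;*
- *$q_k$ is an inner state of $E_{right(k)}$, or is $\tau$ if $right(k)$ is undefined.*

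**Proof:** Start from $A$. Suppose that $p_k\ne\iota$ has index $i$ and that there is no hinge $(j,i,k)$. Extend $E_k$ backwards by a fresh copy of the part of $E_i$ preceding $p_k$, so that it starts at the origin of $E_i$.

The basis words and the ways $V_{q_j}$ are unchanged. Some ways $U_{p_{k'}}$ lose states of index $i$ and gain their copies. The lost states were on $U_{p_k}$, so by assumption they lie on no $V_{q_j}$. Neither do the copies. The hinges are therefore unchanged.

Each step lowers the index of $p_k$ or moves it to $\iota$. When no step applies, $p_k$ is as stated, since no state of $U_{p_k}$ has a larger index than $p_k$. Treat the states $q_k$ symmetrically. □

To find such a system, let $E_k$ read the letters $b_k+1,\dots,e_k$ of $w_k$, with $b_1=0$ and $e_1=|w_1|$. Impose the following difference constraints.

1. $b_k<e_k$.
2. If $left(k)=i$, then $b_i<b_k<e_i$, and $w_k,w_i$ have a common prefix of length $b_k$. If $left(k)$ is undefined, $b_k=0$.
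3. If $right(j)=i$, put $e'_j=e_j-|w_j|+|w_i|$. Then $b_i<e'_j<e_i$, and $w_j,w_i$ have a common suffix of length $|w_j|-e_j$. If $right(j)$ is undefined, $e_j=|w_j|$.
4. If $right(j)=left(k)=i$, then $e'_j\le b_k$ when $(j,i,k)$ is a hinge of $A$, and $e'_j>b_k$ otherwise.

By lemma 1 there is a solution. Given any solution, attach the origin of $E_k$ at position $b_k$ of ear $left(k)$, or at $\iota$. Attach its end at position $e'_k$ of ear $right(k)$, or at $\tau$. This defines $B$. By induction, constraints 1 to 3 show that its basis words are the $w_k$.

In an ear system with these attachments, $(j,i,k)$ is a hinge exactly when there are
$$j'\in\{j,right(j),right^2(j),\dots\},\qquad k'\in\{k,left(k),left^2(k),\dots\}$$
with $right(j')=left(k')=i$ and $e'_{j'}\le b_{k'}$. By constraint 4, $B$ has the same hinges as the system of lemma 1, and hence as $A$. By theorem 1, it is a UFA for $L(A)$.

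Give the first transition of $E_k$ the weight $f(w_k)/f(w_{left(k)})$, with denominator $1$ if $k=1$ or $left(k)$ is undefined. Give all other transitions weight $1$. The ways $V_{q_k}$ use no first transition of an ear, so $w_k$ receives weight $f(w_k)$. By (2), $B$ computes $f$. □

## B Theorem 3: an equivalent UFA with at most $n$ states

### B.1 The network

Let $Q$ be the set of states of $B$. An *offset* is a word or the inverse of a word. A *node* is a pair $(q,g)$ of a state and an offset. Each transition $(p,a,q)$ gives an arc
$$(p,g)\to(q,a^{-1}g),$$
with the same weight, whenever $a^{-1}g$ is an offset. The *sources* are the nodes $(\iota,u)$ and the *sinks* are the nodes $(\tau,v^{-1})$, for words $u,v$. We keep only the nodes from which a sink can be reached.

Paths from $\nu=(q,g)$ to $(\tau,v^{-1})$ correspond to ways from $q$ to $\tau$ labelled $gv$. There is at most one. Let $F_\nu(v)$ be its weight, or $0$ if there is none. In particular, source-to-sink paths correspond to pairs $(u,v)$ with $uv\in L(B)$.

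For a set $Z$ of nodes, let $rk(Z)$ be the maximum number of node-disjoint paths from $Z$ to sinks. We use two classical results.

- If $rk(Z)$ is finite, some set of $rk(Z)$ nodes meets all paths from $Z$ to sinks (Menger's theorem).
- In a finite network, $rk$ is the rank function of a matroid [Mas72]. In particular, $rk(Z\cup\{\nu\})=rk(Z)$ implies the same equality for every superset of $Z$.

The last implication also holds here for sets of finite rank. Indeed, the finitely many families of paths involved lie in a finite subnetwork.

Let $Src$ be the set of sources and $\mu=rk(Src)$. We have $\mu\le|Q|$, as every source-to-sink path passes through offset $\epsilon$.

**Lemma 2** *$\mu\le n+2$.*

**Proof:** The acceptances $\rho_1,\dots,\rho_d$ of $A$ freely generate a subgroup of the free group on its transitions. To see this, erase all transitions except the first of each ear. Then $\rho_k$ becomes the $k$-th generator multiplied by earlier generators, and such elements form a free basis.

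There is thus a homomorphism sending each $\rho_k$ of $A$ to the corresponding acceptance of $B$. By theorem 1, it sends the acceptance of every word $w$ in $A$ to its acceptance $\beta(w)$ in $B$.

Fix a state $r$ of $A$. For $u\in Pref(r)$ and $v\in Suff(r)$,
$$\beta(uv)=\beta(uv_r)\,\beta(u_rv_r)^{-1}\beta(u_rv),$$
because the same identity holds in $A$. Write it as $\beta(uv)=s_u^{-1}t_v$, where $t_v=\beta(u_rv)$. In the Cayley tree of the free group on the transitions of $B$, the segment $[s_u,t_v]$ reads $\beta(uv)$, so it crosses all its edges forwards.

Any two of these segments meet. Otherwise, an edge separating $[s_u,t_v]$ from $[s_{u'},t_{v'}]$ would be crossed in opposite directions by $[s_u,t_{v'}]$ and $[s_{u'},t_v]$. By the Helly property of finite subtrees, all the segments have a common vertex $o$.

Cut $\beta(uv)$ into $s_u^{-1}o$ and $o^{-1}t_v$. The first factor shows that the state at the cut depends only on $u$, and the second that it depends only on $v$. It is therefore a fixed state $q$. The second factor has label $gv$, where $g=\mathrm{label}(o)^{-1}u_r$ is also fixed. So the network paths of all these pairs $(u,v)$ pass through $(q,g)$.

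Every pair with $uv\in L(A)$ belongs to $Pref(r)\times Suff(r)$ for one of the $n+2$ states of $A$. Hence $n+2$ nodes meet all source-to-sink paths. □

### B.2 Visible and terminal nodes

A node $\nu$ is *visible* if $rk(Src\cup\{\nu\})=\mu$. A visible node is *terminal* if it is a sink or has a successor that is not visible.

**Lemma 3** *There are at most $\mu$ terminal nodes. They lie on every family of $\mu$ disjoint source-to-sink paths.*

**Proof:** By the matroid property, the set of visible nodes has rank $\mu$. Let $K$ be a set of $\mu$ nodes meeting all paths from visible nodes to sinks.

A terminal sink belongs to $K$. Any other terminal node $\nu$ has a successor $\nu'$ that is not visible. Some path from $\nu'$ to a sink avoids $K$, since otherwise $rk(Src\cup\{\nu'\})\le\mu$. Preceding this path by $\nu$ shows that $\nu\in K$.

Finally, $\mu$ disjoint source-to-sink paths use all $\mu$ nodes of $K$. □

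For a node $\nu=(q,g)$ and a letter $a$, write $\nu a=(q,ga)$ when this is a node. Then $F_{\nu a}(v)=F_\nu(av)$. When it is not a node, $F_\nu(av)=0$ for all $v$.

**Lemma 4** *If $\nu$ is visible and $\nu a$ is a node, then $\nu a$ is visible.*

**Proof:** Let $rk_a$ count disjoint paths to the sinks of the form $(\tau,(av)^{-1})$. Multiplying offsets on the right by $a$ is a bijection from such paths starting in a set $X$ to the paths from $Xa$ to sinks. It preserves disjointness in both directions. Hence $rk_a(X)=rk(Xa)$.

Choose a finite $Z\subseteq Src$ of rank $\mu$, so that $rk(Z\cup\{\nu\})=rk(Z)$. Work in a finite subnetwork attaining $rk$ and $rk_a$ for both sets. Let $T$ be the set of its sinks that are not of the above form. No arc leaves a sink, so in this subnetwork
$$rk_a(X)=rk(X\cup T)-|T|.$$
The matroid property gives $rk_a(Z\cup\{\nu\})=rk_a(Z)$. Therefore $rk(Za\cup\{\nu a\})=rk(Za)$. Since $Za\subseteq Src$, the node $\nu a$ is visible. □

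### B.3 The automaton

Every path from a visible node $\nu$ to a sink has a first terminal node. For a terminal node $\kappa$ there is at most one path from $\nu$ to $\kappa$, since two would extend to the same sink. Let $\omega(\nu,\kappa)$ be the weight of this path if $\kappa$ is its first terminal node, and $0$ in all other cases. Then
$$F_\nu=\sum_\kappa\omega(\nu,\kappa)F_\kappa,\tag{3}$$
and the nonzero terms have disjoint supports.

The states of $C$ are the terminal nodes. Its weights are as follows, where zero means absence.

- The initial weight of $\kappa$ is $\omega((\iota,\epsilon),\kappa)$.
- Its final weight is $F_\kappa(\epsilon)$.
- The transition $(\kappa,a,\kappa')$ has weight $\omega(\kappa a,\kappa')$ when $\kappa a$ is a node. This is defined by lemma 4.

By (3) and induction on $|v|$, at most one way from $\kappa$ to a final state reads $v$, and the value computed from $\kappa$ is $F_\kappa(v)$. Applying (3) to $(\iota,\epsilon)$ shows that $C$ is unambiguous and has the series of $B$.

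Trim $C$ and remove the markers, turning their transitions into initial and final weights. This removes the states before $\vdash$ and after $\dashv$, of which there are at least two. By lemmas 2 and 3, at most $\mu-2\le n$ states remain.

### B.4 The computation is polynomial

We compute $rk(Src)$ and $rk(Src\cup\{\nu\})$ by augmenting paths, with at most $|Q|+1$ augmentations. Let $O$ be the smallest set containing $\epsilon$, the offset of $\nu$ and the offsets on the current paths, and closed under the shortenings $ax\mapsto x$ and $(ya)^{-1}\mapsto y^{-1}$.

An augmenting path moves backwards only along current paths. It therefore consists of a possibly empty beginning at positive offsets outside $O$, a middle in $Q\times O$, and a possibly empty end at negative offsets outside $O$. Only the last node of the beginning and the first node of the end matter. The rest can be replaced using shortest ways of $B$ from $\iota$ and to $\tau$, which stay outside $O$.

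It is thus enough to search the offsets of $O$ and their extensions by one letter. Each augmentation adds at most $2|Q|$ offsets to $O$. Visibility is consequently decidable in time polynomial in the size of $B$ and the length of the offset.

By lemma 3, terminal nodes have offsets of polynomial length. To obtain (3), explore successors of $\nu$ until terminal nodes are reached. There are at most $\mu$ resulting paths, and the length of each is at most the sum of the lengths of its extreme offsets. This completes the proof of theorem 3. □

## C Theorem 4: size and Hankel rank

If $A$ is layered, so is $B$. Each state then has a *depth*, the common length of its prefixes. Give the transitions of $B$ independent indeterminates as weights. Let $P_q(u)$ be the weight of the way from $\iota$ to $q$ labelled $u$, or $0$ if there is none, and let $F_q=F_{(q,\epsilon)}$.

**Lemma 5** *Let $Y$ be a set of states of depth $t$. If disjoint paths lead from sources to the nodes $(q,\epsilon)$, $q\in Y$, then the $P_q$, $q\in Y$, are linearly independent. If disjoint paths lead from these nodes to sinks, then the $F_q$, $q\in Y$, are linearly independent.*

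**Proof:** We prove the first statement by induction on $t$; the second is symmetric. The case $t=0$ is immediate.

The path to $(q,\epsilon)$ ends with an arc from some node $(p,a)$, and these nodes are distinct. Specialize the transitions of these arcs to $1$, and all other transitions entering depth $t$ to $0$. Then $P_q(ua)=P_p(u)$, and $P_q$ vanishes on words with another last letter.

For a fixed $a$, deleting the last letter of the offsets gives disjoint paths from sources to the nodes $(p,\epsilon)$. The corresponding $P_p$ are independent by induction. Different letters give disjoint supports. So the $P_q$ are independent after specialization, and hence before it. □

Take $\mu$ disjoint source-to-sink paths, and let $Y_t$ be the set of states of depth $t$ at which they have offset $\epsilon$. With markers, the Hankel matrix is the direct sum of the blocks
$$\Big(\sum_{q\text{ of depth }t}P_q(u)F_q(v)\Big)_{u,v}.$$
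Suppose that $Y_t$ is non empty, and set to $0$ the transitions entering the other states of depth $t$. This does not change $P_q$ or $F_q$ for $q\in Y_t$. By lemma 5, the block then has rank $|Y_t|$, so its rank before this specialization is at least $|Y_t|$. Summing over $t$, some minor of order $\mu$ is a nonzero polynomial in the weights of $B$. It is nonzero for some positive weighting.

The series of this weighting is also computed by a weighting of $A$. Indeed, the weights of the basis words can be prescribed ear by ear, and they determine the series by (2). The minor is therefore a nonzero polynomial in the weights of $A$.

It also does not vanish on all probabilistic weightings. Let $Z_q$ be the total weight of the ways from $q$ to $\tau$. Replacing each weight $x_{(p,a,q)}$ by $x_{(p,a,q)}Z_q/Z_p$ makes $A$ probabilistic and only rescales its series.

In both settings the minor is thus nonzero almost everywhere. Removing the markers removes two blocks of rank one, so the Hankel rank of $f$ is at least $\mu-2$. The automaton $C$ computes $f$ with at most $\mu-2$ states, and equality follows. □
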